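\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Rot}{\operatorname{Rot}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\title{A Covering Proof of TSPN Convergence for Bellman's Lost-in-a-forest Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng proved that sampling the hiker's starting point and orientation turns Bellman's Lost-in-a-forest Problem into a traveling salesman problem with neighborhoods, and that the sampled optima converge to the true optimum. In this paper, we give a simpler proof. A path that fails to escape stays a positive distance from the boundary, so one sampled state defeats all nearby paths. A finite subcover then gives convergence of the values, without constructing a limit path. The same observation gives existence and recovery of optimal paths. The proof also applies to unbounded boundaries, closed paths, and all dimensions.
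\end{abstract}

\noindent\textbf{Classification}

Optimization and Control (math.OC); Metric Geometry (math.MG)

49Q10, 52A40

\tableofcontents

\section{Introduction}

Bellman's Lost-in-a-forest Problem \cite{Bellman,FW} asks the following:

\begin{quote}
A hiker has an exact map of a forest, but knows neither where he stands nor which way he faces. How short can a walk be that is certain to reach the boundary?
\end{quote}

Exact answers exist for special forests, among them the half-plane at known distance \cite{Isbell,Joris}, the strip (see \cite{FW}), and recently the golden gnomon \cite{TD}. For general forests, Deng \cite{Deng2024} proposed keeping finitely many initial states and solving the resulting traveling salesman problem with neighborhoods (TSPN). The main result of \cite{Deng2026}, contained in its Theorems 5 and 7, justifies this method: the TSPN values increase to the optimal escape length, and every cluster point of the finite minimizers is an optimal escape path.

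Deng's proof, the only one we know, works through a limit of the finite minimizers. Convergence of distance functions shows that this limit meets the sampled boundaries. A second subsequence, of contact points, shows that it meets the other boundaries. Lower semicontinuity of length, proved with partitions, then identifies the limiting value. Existence of an optimal path is given a separate proof using weak convergence in $W^{1,1}$.

The contribution of this paper is to replace these four arguments with one lemma about the paths that \emph{fail} to escape (Lemma~\ref{lem:trap}). We retain the Arzel\`a--Ascoli theorem and the routine reductions in parts (1) and (2) of Section~\ref{sec:proof}, which are proved as in \cite{Deng2026}. No result of that paper is assumed.

The ingredients are familiar. Finch and Wetzel \cite{FW} describe failure to escape as fitting in the interior of the forest. Canel \cite{Canel} uses compact classes of Lipschitz paths and a continuous margin of escape to study computability. An estimate like \eqref{eq:move} appears in \cite[Section 3, part (7)]{Deng2026}, where it is used with an additional repair hypothesis. Our finite subcover follows the usual proof of Dini's theorem \cite[Theorem 7.13]{Rudin}.

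\section{Formulation of Bellman's Lost-in-a-forest Problem and TSPN}

Let the boundary $B\subset\mathbb R^2$ be nonempty and closed, and let the starting region $R\subset\mathbb R^2$ be nonempty. In \cite{Deng2026} both are assumed compact. The set of initial states is $G:=R\times[0,2\pi]$. For $g=(s,\alpha)\in G$, put
\[
 B_g:=\Rot(-\alpha)(B-s),
\]
where $\Rot(\alpha)$ is rotation through $\alpha$. Let $\cC$ be the set of absolutely continuous paths $f:[0,1]\to\mathbb R^2$ with $f(0)=0$. We give $\cC$ the uniform norm $\|\cdot\|_\infty$ and write $\cL(f):=\int_0^1\|f'(t)\|\,dt$ for length.

\begin{definition}[Continuous and finite problems]
Fix nonempty finite sets $G_1\subseteq G_2\subseteq\cdots\subseteq G$ whose union is dense in $G$. Let $\cF$ consist of the paths in $\cC$ that meet $B_g$ for every $g\in G$, and $\cF_m$ of those that meet $B_g$ for every $g\in G_m$. Put
\[
 L^\star:=\inf_{f\in\cF}\cL(f),\qquad L_m^\star:=\inf_{f\in\cF_m}\cL(f),
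\]
with $L^\star=\infty$ if $\cF$ is empty.
\end{definition}

As $B_g$ is closed, a path meets it exactly when the distance between them is zero, which is how the constraint is written in \cite{Deng2026}. Since $\cF\subseteq\cF_{m+1}\subseteq\cF_m$,
\begin{equation}\label{eq:monotone}
 0\le L_m^\star\le L_{m+1}^\star\le L^\star.
\end{equation}

\begin{definition}[TSPN]
The problem $\mathrm{TSPN}_m$ is to minimize
\begin{equation}\label{eq:tspn}
 \|p_1\|+\|p_2-p_1\|+\dots+\|p_H-p_{H-1}\|,\qquad H:=|G_m|,
\end{equation}
over all orderings $g_1,\dots,g_H$ of $G_m$ and all points $p_i\in B_{g_i}$.
\end{definition}

\begin{definition}[Paths of bounded speed]
For $0\le L<\infty$, let $K_L$ be the set of $L$-Lipschitz maps $f:[0,1]\to\mathbb R^2$ with $f(0)=0$.
\end{definition}

We use two textbook facts; see \cite[Section 2.5]{BBI} and \cite[Theorem 7.25]{Rudin}.
\begin{itemize}
\item[(A)] Every member of $K_L$ lies in $\cC$ and has length at most $L$. Conversely, a path in $\cC$ of length at most $L$, reparametrized by constant speed, lies in $K_L$ and keeps its image and length.
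\item[(B)] $K_L$ is compact in the uniform norm. This is the Arzel\`a--Ascoli theorem, since $K_L$ is closed, bounded, and equicontinuous.
\end{itemize}

\section{Proof of equivalence and convergence}\label{sec:proof}

There are four parts: (1) Bellman's problem has value $L^\star$; (2) the finite problem is a TSPN; (3) failure to escape is detected by the samples; (4) the finite optima converge. The new proof is in (3) and (4).

\medskip
(1). We first pass to the hiker's coordinates. From the state $(s,\alpha)$, the path $f$ produces the walk $s+\Rot(\alpha)f$ in the forest.

\begin{theorem}[Equivalence]\label{thm:equiv}
The walk $s+\Rot(\alpha)f$ meets $B$ if and only if $f$ meets $B_{(s,\alpha)}$. The infimum over strategies of the worst-case distance walked before reaching $B$ is $L^\star$.
\end{theorem}

\begin{proof}
The first claim is the definition of $B_{(s,\alpha)}$. A path in $\cF$ has worst-case distance at most its length. A strategy with worst-case distance $T<\infty$, stopped after distance $T$, is a path in $\cF$ of length at most $T$.
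\end{proof}

(2). Next we identify the finite problem by the usual shortcutting.

\begin{theorem}[Reduction to TSPN]\label{thm:tspn}
$\mathrm{TSPN}_m$ has an optimal solution, and its polyline is a shortest path in $\cF_m$. In particular, $L_m^\star=\operatorname{OPT}(\mathrm{TSPN}_m)$.
\end{theorem}

\begin{proof}
For each of the finitely many orderings, \eqref{eq:tspn} is continuous and at least $\max_i\|p_i\|$, so it attains a minimum on the nonempty closed set $\prod_iB_{g_i}$. Every polyline $0,p_1,\dots,p_H$ with $p_i\in B_{g_i}$ lies in $\cF_m$. Conversely, given $f\in\cF_m$, select one visit to each sampled boundary and list the visits in order of time. The polyline from $0$ through these points is inscribed in $f$, so it is no longer than $f$.
\end{proof}

(3). Now we turn to paths that fail. Say that $(s,\alpha)$ \emph{traps} $f$ if the walk $s+\Rot(\alpha)f$ misses $B$. For any two states, any $f,u\in\cC$, and any $t$, the triangle inequality gives
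\begin{equation}\label{eq:move}
\begin{split}
 &\bigl\|\bigl(s'+\Rot(\alpha')u(t)\bigr)-\bigl(s+\Rot(\alpha)f(t)\bigr)\bigr\|\\
 &\qquad\le\|s'-s\|+|\alpha'-\alpha|\,\|f\|_\infty+\|u-f\|_\infty.
\end{split}
\end{equation}

\begin{lemma}[One sample traps a neighborhood]\label{lem:trap}
Every $f\in\cC\setminus\cF$ has an open neighborhood that is disjoint from $\cF_m$ for all large $m$.
\end{lemma}

\begin{proof}
Some state $(s,\alpha)$ traps $f$. The walk is compact and $B$ is closed, so the distance between them is some $2\delta>0$. By density, some $G_{m_0}$ contains a state $(s',\alpha')$ with $\|s'-s\|+|\alpha'-\alpha|\,\|f\|_\infty<\delta$. By \eqref{eq:move}, this state traps every $u$ with $\|u-f\|_\infty<\delta$, and it belongs to $G_m$ for all $m\ge m_0$.
\end{proof}

(4). The main theorem follows by covering the paths that are too short to escape.

\begin{theorem}[Convergence, recovery, and existence]\label{thm:main}
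We have
\[
 L_m^\star\uparrow L^\star,\qquad L^\star=\sup_{m\ge1}\operatorname{OPT}(\mathrm{TSPN}_m).
\]
Suppose $\cF\ne\emptyset$, and let $f_m$ be any shortest path in $\cF_m$, parametrized by constant speed. Then $(f_m)$ is precompact in the uniform norm, and the limit $f^\star$ of every uniformly convergent subsequence satisfies
\[
 f^\star\in\cF,\qquad\cL(f^\star)=L^\star.
\]
In particular, a shortest escape path exists.
\end{theorem}

\begin{proof}
Let $0\le L<L^\star$. No path in $K_L$ belongs to $\cF$, so the neighborhoods from Lemma~\ref{lem:trap} cover $K_L$. By (B), finitely many suffice. Hence $K_L\cap\cF_m=\emptyset$ for large $m$, and then $L_m^\star\ge L$ by (A). With \eqref{eq:monotone} and Theorem~\ref{thm:tspn}, this proves the claims about values.

If $\cF\neq\emptyset$, then \eqref{eq:monotone} and (A) place every $f_m$ in the compact set $K_{L^\star}$. So $(f_m)$ is precompact, and every subsequential limit $f^\star$ lies in $K_{L^\star}$. Each neighborhood of $f^\star$ meets $\cF_m$ for infinitely many $m$, so $f^\star\in\cF$ by Lemma~\ref{lem:trap}. Thus $L^\star\le\cL(f^\star)\le L^\star$.
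\end{proof}

This completes the proof of the main result. The two-sided bounds of \cite[Theorem 8]{Deng2026} follow as they do there.

\begin{corollary}[Certificates]
Suppose $D_m\le L_m^\star\le I_m$, and suppose $\widehat f_m\in\cF$ has length at most $U_m$. Then
\[
 \max_{j\le m}D_j\le L^\star\le\min_{j\le m}\cL(\widehat f_j)\le\min_{j\le m}U_j.
\]
The first term tends to $L^\star$ if $I_m-D_m\to0$, and the last does if $\inf_mU_m=L^\star$.
\end{corollary}

\begin{proof}
The inequalities follow from \eqref{eq:monotone} and the definition of $L^\star$. The first limit follows from $D_m\ge L_m^\star-(I_m-D_m)$ and Theorem~\ref{thm:main}. The second holds because running minima tend to the infimum.
\end{proof}

\section{Results for convex forests and searching for two lines}

For convex forests, shrinking a trapped walk makes the margin in Lemma~\ref{lem:trap} explicit. This gives an error bound without the repair hypothesis of \cite[Theorem 9]{Deng2026}. Dilation is used qualitatively for convex forests in \cite[Section 4.1]{Canel}.

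\begin{theorem}[Explicit error]\label{thm:convex}
Let $B=\partial\Omega$, where $\Omega$ is open and convex and contains the open disk of radius $r$ about $c$. Let $R\subseteq\overline\Omega$ be convex with $c\in R$. Suppose that $0\le h<r$, and that for every $(s,\alpha)\in G$ some $(s',\alpha')\in G_m$ satisfies
\[
 \|s'-s\|+L_m^\star|\alpha'-\alpha|\le h.
\]
Put $\theta:=1-h/r$. If $f_m$ is a shortest path in $\cF_m$, then $f_m/\theta\in\cF$. Consequently,
\[
 L_m^\star\le L^\star\le\frac{L_m^\star}{1-h/r}.
\]
\end{theorem}

\begin{proof}
Translate so that $c=0$, and suppose $(s,\alpha)\in G$ traps $f_m/\theta$. The walk starts in $\overline\Omega$ and misses $\partial\Omega$, so it stays in $\Omega$. Therefore the walk of $f_m$ from $(\theta s,\alpha)\in G$ stays in $\theta\Omega$. By convexity, every point at distance at most $h=(1-\theta)r$ from a point of $\theta\Omega$ lies in $\theta\Omega+(1-\theta)\overline\Omega\subseteq\Omega$. Since $\|f_m\|_\infty\le L_m^\star$, inequality \eqref{eq:move} shows that the sample supplied for $(\theta s,\alpha)$ traps $f_m$. This contradicts $f_m\in\cF_m$.
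\end{proof}

In the search for two lines at distance $1/2$ \cite[Section 4]{Deng2026}, take $R=\{c\}$ and $r=1/2$, and let $\Omega$ be the component of the complement of the lines that contains $c$. If $\ell_N$ is the TSPN optimum for $N$ equally spaced orientations, we may take $h=\pi\ell_N/N$. Hence
\[
 \ell_N\le L^\star\le\frac{\ell_N}{1-2\pi\ell_N/N}\qquad\text{whenever }N>2\pi\ell_N.
\]

\section{Extension to known orientation, closed paths, and higher dimensions}

Theorems~\ref{thm:tspn} and \ref{thm:main} already allow unbounded boundaries such as lines. Their proofs also cover the following variations from \cite[Sections 5--7]{Deng2026}, for paths starting at the origin.

\begin{itemize}
\item \emph{Known orientation.} The proofs never use the product form of $G$. It may be replaced by any nonempty subset, such as $R\times\{0\}$.

\item \emph{Closed paths.} Add the condition $f(1)=0$ to $\cC$ and $K_L$, and add the return edge $\|p_H\|$ to \eqref{eq:tspn}. The new condition is preserved by constant-speed reparametrization and by uniform limits, so (A) and (B) still hold. Shortcutting now produces closed polylines, and the rest is unchanged.

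\item \emph{Three and more dimensions.} Take $B,R\subset\mathbb R^d$ and states $(s,Q)\in R\times SO(d)$. Replace $\Rot(\alpha)$ by $Q$ and $|\alpha'-\alpha|$ by the operator norm $\|Q'-Q\|$. Then (A), (B), and \eqref{eq:move} remain valid, and nothing else in Section~\ref{sec:proof} depends on the dimension.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Bellman} R. Bellman, Minimization problem, \emph{Bull. Amer. Math. Soc.} 62 (1956), 270.

\bibitem{BBI} D. Burago, Yu. Burago, and S. Ivanov, \emph{A Course in Metric Geometry}, American Mathematical Society, 2001.

\bibitem{Canel} J. Canel, Bellman's forest problem and computability, arXiv:2609.31352 (2026).

\bibitem{Deng2024} Z. Deng, A general solution to Bellman's lost-in-a-forest problem, arXiv:2412.10686 (2024).

\bibitem{Deng2026} Z. Deng, Proof and more variations of Bellman's lost-in-a-forest problem, arXiv:2606.13987 (2026).

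\bibitem{FW} S. R. Finch and J. E. Wetzel, Lost in a forest, \emph{Amer. Math. Monthly} 111 (2004), 645--654.

\bibitem{Isbell} J. R. Isbell, An optimal search pattern, \emph{Naval Res. Logist. Quart.} 4 (1957), 357--359.

\bibitem{Joris} H. Joris, Le chasseur perdu dans la for\^et, \emph{Elem. Math.} 35 (1980), 1--14.

\bibitem{Rudin} W. Rudin, \emph{Principles of Mathematical Analysis}, 3rd ed., McGraw-Hill, 1976.

\bibitem{TD} A. Temerev and A. Doria, The exact solution of Bellman's lost-in-a-forest problem for the golden gnomon, arXiv:2607.24483 (2026).

\end{thebibliography}

\end{document}
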